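# Tropical Bases for the Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variety of the restricted Boltzmann machine with $n$ visible nodes and one hidden node consists of the $2\times\cdots\times2$-tensors of border rank at most two. Its ideal is generated by cubics. We ask which degree is needed to cut out its tropicalization, and we show that the answer is $2^{n+o(n)}$, roughly the number of unknowns. The lower bound persists for any number of hidden nodes up to $2^n/n^5$. Both bounds rest on an explicit description of the tropical variety for all $n$. The tools are characters of finite abelian groups, Hadamard matrices and the Steinitz lemma.

## 1. Introduction

The equations of a statistical model certify that a distribution lies outside the model. In tropical geometry this role is played by a tropical basis, which can be far more complicated than a generating set of the ideal. We measure the difference for the restricted Boltzmann machine (RBM).

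Let $A=\{0,1\}^n$. Following Cueto, Morton and Sturmfels [CMS], we write $V^k_n\subset\mathbb P^{2^n-1}$ for the *RBM variety* with $n$ visible and $k$ hidden nodes. Thus $V^1_n$ is the first secant variety of $(\mathbb P^1)^n$, and $V^k_n$ is its $k$-th Hadamard power. Let $I^k_n\subset\mathbb C[p(v):v\in A]$ be the prime ideal of $V^k_n$.

A *witness* for $q\in\mathbb R^A$ is a polynomial in $I^k_n$ with exactly one term of maximal $q$-weight. The *tropical RBM variety* $TV^k_n$ consists of the vectors that have no witness. A *tropical basis* is a finite generating set of $I^k_n$ that contains a witness for every $q\notin TV^k_n$. Such bases exist [BJSST].

Raicu [R] proved that $I^1_n$ is generated by the $3\times3$-minors of the flattenings. The $3\times3$-minors of a single matrix form a tropical basis [DSS, Theorem 6.5]. For tensors, a computation in [CMS, Example 3.6] shows that the minors fail for $n=4$, and that one orbit of quartics repairs the failure. This suggests that a few further orbits might suffice for all $n$.

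**Question 1.1.** What is the least degree $D(n,k)$ of a tropical basis of $I^k_n$?

The general bound of Joswig and Schröter [JS, Theorem 5] is doubly exponential in $n$ for $I^1_n$. We know of no earlier lower bound for $D(n,1)$ that grows with $n$. Our main result determines the exponent.

**Theorem 1.2.** *There is a constant $C$ such that, for all large $n$,*
$$2^{\,n-Cn/\log n}\ \le\ D(n,1)\ \le\ n^C\,2^n .$$

The lower bound holds in a stronger form.

**Theorem 1.3.** *Let $n$ be large and $1\le k\le 2^n/n^5$. Every tropical basis of $I^k_n$ contains a polynomial with a monomial that involves at least $2^{\,n-Cn/\log n}$ distinct unknowns.*

This range of $k$ is optimal up to a polynomial factor, because $I^k_n=0$ when $(k+1)(n+1)\ge2^n$, by the dimension theorem of Montúfar and Morton [MM].

In Section 2 we describe $TV^1_n$ for all $n$. In Section 3 we prove Theorem 1.3 by mapping the cube to a large finite plane. Section 4 extracts the structure that is forced by equations of bounded degree, and Section 5 constructs the remaining witnesses. There we also see that equations of polynomial degree cut out a prevariety of the correct dimension, while the minors leave one of exponential dimension.

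## 2. Characters, Circuits and the First Tropical RBM Variety

We regard $TV^k_n$ as a subset of $\mathbb R^A$. Each vertex $v$ lifts to $\hat v=(1,v)$ in the lattice $\Lambda=\mathbb Z^{n+1}$. The space $E$ of affine functions on $A$ is identified with the space of linear forms on $\Lambda$. The *slopes* of $\ell\in E$ are denoted $\ell_1,\dots,\ell_n$. The ideal $I^k_n$ is $\Lambda$-graded, so adding an affine function to $q$ does not change the least degree of a witness.

The cone over $V^1_n$ is parameterized by
$$p(v)=\alpha^{\hat v}-\beta^{\hat v}=\alpha_0\prod_{i=1}^n\alpha_i^{v_i}-\beta_0\prod_{i=1}^n\beta_i^{v_i}.\tag{1}$$
Let $K=\mathbb C((t^{\mathbb R}))$ be the field of Hahn series, with $|t^c|=e^{-c}$. Then $TV^1_n$ is the set of vectors $\log|p|$, where $\alpha,\beta\in(K^*)^{n+1}$ and all $p(v)\neq0$. This follows by applying the fundamental theorem of tropical geometry to the graph of (1) and projecting [MS, §3.2]. Moreover, $TV^k_n$ is the Minkowski sum of $k$ copies of $TV^1_n$ [CTY, Corollary 3.8].

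A *circuit* is a minimal affinely dependent subset of $A$. We call a function $u:A\to\mathbb R_{\ge0}$ with support $S$ *admissible* if:

* **(A1)** $S=\{v:\chi(\hat v)=1\}$ for some character $\chi:\Lambda\to\mathbb C^*$;
* **(A2)** on every circuit contained in $S$, the minimum of $u$ is attained at least twice.

Condition (A2) is the circuit description of a Bergman fan [AK]. The tropical model $TM^1_n$ of [CMS] consists of the functions $\max(\lambda,\mu)$ with $\lambda,\mu\in E$. The tropical variety arises by lowering such functions along their crease. For secant varieties of monomial curves, the analogous description is due to Cueto and Lin [CL], where (A1) appears in the form of arithmetic progressions.

**Theorem 2.1.** *A vector $q$ lies in $TV^1_n$ if and only if it can be written as*
$$q=\max(\lambda,\mu)-u,\qquad \lambda,\mu\in E,\quad u\ge0,\quad \lambda=\mu\ \text{ on }S=\operatorname{supp}u,\tag{2}$$
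*with $u$ admissible.*

*Proof.* Given $\alpha$ and $\beta$, put $\lambda(w)=\log|\alpha^w|$, $\mu(w)=\log|\beta^w|$ and $\ell=\lambda-\mu$. Write
$$(\alpha/\beta)^w=t^{-\ell(w)}\chi(w)\exp z(w),$$
where $\chi$ is a complex character and $z:\Lambda\to K$ is additive with $|z|<1$. Then (2) holds with $S=\{v:\ell(v)=0,\ \chi(\hat v)=1\}$, and $u(v)=-\log|z(\hat v)|$ on $S$. Additivity of $z$ gives (A2). The character $\chi e^{c\ell}$, for generic real $c$, gives (A1).

Conversely, let $u$ be admissible. For each positive value $c$ of $u$, condition (A2) provides a complex linear form $z_c$ that vanishes on $\{u>c\}$ and at no point of $\{u=c\}$. Put $z=\sum_c t^cz_c$. Then $\alpha=t^{-\lambda}\chi\exp z$ and $\beta=t^{-\mu}$ give $\log|p|=q$. ∎

Whenever (2) is given, we write $h=\max(\lambda,\mu)$ and $\ell=\lambda-\mu$.

**Lemma 2.2.** *If (2) and (A2) hold, then $q$ lies in a rational subspace of dimension at most $2n+2$ that contains $E$ and the indicator function $1_S$. Finitely many such subspaces suffice.*

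*Proof.* Let $r$ be the rank of $\hat S$. By (A2), the sets $\{u\ge c\}$ for distinct positive values $c$ of $u$ have distinct spans, so there are at most $r$ of them. Take the span of their indicator functions, of $E$, and of the functions $\ell'\cdot1_{\{\ell>0\}}$ with $\ell'\in E$ vanishing on $S$. Its dimension is at most $r+(n+1)+(n+1-r)$. ∎

We next make the expression (2) canonical. Given a vertex and $r$ disjoint non-empty blocks of coordinates, the $2^r$ vertices obtained by flipping unions of blocks form an *$r$-subcube*. It is a *face* if the blocks are singletons. A $2$-subcube is a *rectangle*.

We call (2) a *decomposition* of $q$ if the minimum of $u$ on every rectangle is attained at least twice. Admissible functions have this property: if $S$ contains three corners of a rectangle, then it contains the fourth by (A1), and (A2) applies.

A coordinate direction is *transversal* if no edge in that direction lies in $S$. In a decomposition, $S$ is invariant under flipping any non-transversal coordinate. A decomposition is *reduced* if $S$ is empty or at least three directions are transversal.

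**Lemma 2.3.** *If $q$ has a decomposition, then it has a reduced one. If $u$ is admissible, it can be kept admissible.*

*Proof.* Suppose the decomposition is not reduced. Up to symmetry, $0\in S$, and $S$ is the cube, a facet, $\{v_1=v_2=0\}$ or $\{v_1=v_2\}$. Let $\varepsilon=\min_S u$.

In the first two cases $\varepsilon1_S$ is affine, and we subtract it from $\lambda$ and $\mu$. In the other two, $f=|\ell|/2-\varepsilon1_S$ depends only on $v_1,v_2$ and satisfies $f(00)+f(11)\le f(10)+f(01)$. Hence $h-\varepsilon1_S$ is an affine function plus $c|v_1-v_2|$ with $c\ge0$.

In all cases $q=(h-\varepsilon1_S)-\max(u-\varepsilon,0)$ is a decomposition with smaller support. Condition (A2) is inherited. It also implies that the new support is the intersection of $A$ with an affine subspace, and such a set satisfies (A1). Now iterate. ∎

For a $3$-subcube based at $v$, let $q_\emptyset,q_1,\dots,q_{123}$ be the values of $q$, indexed by the flipped blocks. Its *depth* is
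$$\varphi=\min\Bigl\{\,q_i+q_j-q_\emptyset-q_{ij}\ \ (i<j),\quad \tfrac12(q_1+q_2+q_3-2q_\emptyset-q_{123})\Bigr\}.$$

**Lemma 2.4.** *In any decomposition we have $\varphi\le u(v)$. Equality holds if $v\in S$ and its three neighbors in the subcube lie outside $S$. Hence a reduced decomposition satisfies*
$$u(v)=\max\{0,\ \text{the depths of the $3$-subcubes based at }v\}.\tag{3}$$

*Proof.* We work in the subcube and suppose that $\varphi>u_\emptyset$. By symmetry we may assume $\ell_1,\ell_2\ge0$. Then $h_1+h_2\le h_\emptyset+h_{12}$, so $u_{12}>u_1+u_2$, and $\ell$ vanishes at the vertex $12$.

If $\ell_3\le0$, then $\ell\le0$ on the subcube and $h$ is affine. If $\ell_3>0$, then $\ell$ is monotone. In both cases $h$ is supermodular. Therefore $\varphi>u_\emptyset$ also gives $u_{13}>u_1+u_3$ and $u_{123}>u_1+u_2+u_3$. So $u$ has a unique minimum on the rectangle $\{1,12,13,123\}$, a contradiction.

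For the second claim, note that $\varphi$ is unchanged by adding affine functions. We may thus take $h=|\ell|/2$ with $\ell(v)=0$, and the triangle inequality gives $\varphi\ge u(v)$. ∎

**Example 2.5.** The vector
$$q=(59,1,80,86,102,108,107,113,109,115,100,106,78,84,21,43)$$
was found in [CMS] to satisfy all tropical $3\times3$-minors without lying in $TV^1_4$. It has the form (2) with
$$\lambda=75-38v_1+27v_2+5v_3+6v_4,\qquad \mu=75+34v_1-31v_2-9v_3+6v_4 .$$
Here $S$ is the rectangle $\{0000,0001,1110,1111\}$, and $u$ takes the values $16,80,48,32$ on it. The minimum is attained only once, in violation of (A2).

## 3. Lower Bounds from Finite Planes

Our lower bound comes from (A1). Every character of $\mathbb F_N^2$, for $N$ prime, is trivial on one of the $N+1$ lines through the origin, and no $N$ of these lines have that property. We reproduce this configuration in the $n$-cube with $N$ close to $2^n$.

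**Proposition 3.1.** *For large $n$ there are a prime $N\ge2^{\,n-O(n/\log n)}$ and a surjective homomorphism $\pi:\Lambda\to\mathbb F_N^2$ such that, with $Z=\{v\in A:\pi(\hat v)=0\}$:*

1. *$\hat Z$ generates $\ker\pi$;*
2. *every line through the origin contains a non-zero point $\pi(\hat v)$;*
3. *$|Z|\le2^{O(n/\log n)}$.*

The idea of extracting very large integers from small $0/1$-systems by means of Hadamard matrices goes back to Håstad [H] and to Alon and Vu [AV].

*Proof.* Call a list of generators of an abelian group *Boolean* if its lattice of relations is generated by $0/1$-vectors. A list remains Boolean if we append the negative of the sum of a sublist, or pass to the quotient by the sum of a sublist. In particular, we can append the sum of a sublist, or twice an entry, using $O(1)$ new entries.

Let $N$ be a prime with $2^{m-1}<N<2^m$. We construct two Boolean lists for $\mathbb F_N$.

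*A list of length $O(m/\log m)$ that contains $1$.* Let $r=O(m/\log m)$ be a power of two with $r^r\ge2^m$, and let $H$ be an $r\times r$ Hadamard matrix. Take the integers $z_i=r^i$ for $0\le i\le r$, the entries of $y=H(z_0,\dots,z_{r-1})^\top$, and the negatives of all these. Consider the relations that pair each entry with its negative, together with
$$y=H(z_0,\dots,z_{r-1})^\top,\qquad (z_1,\dots,z_r)^\top=H^\top y .$$
Using the negatives, all of them are $0/1$-vectors. Since $H^\top H=r\,\mathrm{Id}$, they express every entry as a multiple of $z_0=1$. So this is a Boolean list for $\mathbb Z$.

Expanding the base $r$ digits of $N$ in binary gives $N=\sum_{j<\log_2r}2^jN_j$, where each $N_j$ is a sum of distinct $z_i$. By Horner's rule we append $N$ using $O(\log r)$ entries. Then we pass to the quotient by $N$.

*A list of length $m+O(\sqrt m)$ that contains $1,2,\dots,2^{m-1}$.* Let $s=\lceil\sqrt m\rceil$. To these powers of two add the entry $-\sum_{j\in X}2^j$ for each residue class $X\subset\{0,\dots,m-1\}$ modulo $s$ or modulo $s+1$.

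For $i<m-1$, the two classes $X,Y$ that contain $i$ satisfy $X\cap Y=\{i\}$ and $i+1\notin X\cup Y$. Thus the entries of $X$ and $Y$, the entry $2^{i+1}$, and the entries $2^j$ with $j\in X\triangle Y$ form a sublist with sum zero. Subtracting the defining relations of $X$ and $Y$ leaves the relation $2^{i+1}=2\cdot2^i$. So this list is Boolean as well, and we pass to the quotient by $N$.

Take $m=n-\lceil C'n/\log n\rceil$ for a large constant $C'$. Place the two lists on the two axes of $\mathbb F_N^2$ and pad with zeros. This gives a Boolean list $g_1,\dots,g_n$, and we set $\pi(w)=\sum_{i\ge1}w_ig_i$.

Then $0\in Z$, and the first claim follows. The image of the cube contains $(0,1)$ and all points $(1,y)$, which gives the second. Finally, each choice of the other $n-m$ coordinates leaves at most two choices for the $m$ binary digits. Hence $|Z|\le2^{n-m+1}$. ∎

*Proof of Theorem 1.3.* Choose affinely independent vertices $z_0,\dots,z_n\in Z$, and let $F_i$ be the affine span of $z_0,\dots,z_i$. Since $k\le2^n/n^5$, we can greedily choose Hamming balls $B_1,\dots,B_{k-1}$ of radius two such that the $k$ *clusters* $Z,B_1,\dots,B_{k-1}$ have mutual distance at least two. Their union $T$ has $o(2^n)$ vertices.

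A non-zero affine function vanishes on at most half of the cube. Hence the sum
$$W=E\ \oplus\ \operatorname{span}\{1_{Z\cap F_i}\}\ \oplus\ \bigoplus_jE\cdot1_{B_j}$$
is direct, of dimension $(k+1)(n+1)$. Consider the vectors
$$q=e-u_0+\sum_{j=1}^{k-1}\max(0,f_j),\qquad u_0=\sum_{i=0}^nc_i1_{Z\cap F_i},$$
where $e\in E$, all $c_i>0$, and $f_j\in E$ is positive on $B_j$ and negative elsewhere. They form a non-empty open subset of $W$. Fix one such $q$ that lies in no proper rational subspace of $W$.

*The leading monomial of any witness for $q$ involves more than $N$ unknowns.* For a line $\Gamma$ through the origin, let $Z_\Gamma=\{v:\pi(\hat v)\in\Gamma\}$. The function $\sum_ic_i1_{Z_\Gamma\cap F_i}$ is admissible. Substituting it for $u_0$ gives a point $q_\Gamma\in TV^k_n$ with $q_\Gamma\le q$, and with equality outside $Z_\Gamma\setminus Z$.

The $N+1$ sets $Z_\Gamma\setminus Z$ are disjoint, so a leading monomial in at most $N$ unknowns avoids one of them. Passing from $q$ to that $q_\Gamma$ preserves its weight and increases no other weight. We would obtain a witness for $q_\Gamma$, which is impossible.

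*The vector $q$ does not lie in $TV^k_n$.* Suppose that $q=q_1+\dots+q_k$, where $q_i=h_i-u_i$ is a reduced decomposition and $u_i$ is admissible with support $S_i$. The subspaces given by Lemma 2.2 all contain $E$. Their sum is rational, contains $q$, and has dimension at most $(k+1)(n+1)$, so it equals $W$. Thus $q_i$ and $1_{S_i}$ lie in $W$. After subtracting affine functions, each $q_i$ is supported on $T$, and $\sum q_i=q-e$.

We claim that $S_i\subset Z$. Partition the cube into $3$-faces along three transversal directions. By Lemma 2.4, every such face that meets $S_i$ also meets $T$. So $|S_i|\le8|T|$, and the component of $1_{S_i}$ in $E$ is zero. Hence $1_{S_i}$ is supported on $T$ and is affine on each ball. A non-zero affine function with values in $\{0,1\}$ on a ball of radius two is $1$, $v_a$ or $1-v_a$ for some $a$. Its support contains edges in $n-1$ directions, which reducedness forbids. This proves the claim.

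It follows that $h_i=\max(\lambda,\mu)$ vanishes outside $T$. Suppose that neither $\lambda$ nor $\mu$ is zero. Then each vanishes on a fraction $\frac12-o(1)$ of the cube. An affine function with three non-zero slopes vanishes on at most $3/8$ of the cube [E]. So $h_i$ depends on at most four coordinates, and therefore $h_i=0$. In every case we can write $h_i=\max(0,f)$, with $f\in E$ vanishing on $S_i$.

The slicing $\{f>0\}$ is connected. If it is non-empty, then it contains a neighbor of every zero of $f$. Hence each $q_i$ is supported on a single cluster. Since $q-e$ is non-zero on all $k$ clusters, some $q_i$ equals $-u_0$. The functions $h_i\ge0$ and $u_i$ have disjoint supports, so $u_i=u_0$.

By (A1), some character $\chi$ now cuts out $Z$. By Proposition 3.1(1) it factors through $\mathbb F_N^2$, so it is trivial on a line. This contradicts Proposition 3.1(2).

Every tropical basis must therefore contain a witness for $q$, and the theorem follows. ∎

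In particular, Kapranov rank two is far from being a local property of tensors. For $k=1$, any $N$ entries of the tensor $q$ above extend to a point of $TV^1_n$, yet $q\notin TV^1_n$.

## 4. From Subcubes to the $n$-Cube

From now on $k=1$ and $n\ge3$. The aim of this section is the following result.

**Proposition 4.1.** *There is a constant $d_0$, independent of $n$, such that every $q\in\mathbb R^A$ without a witness of degree at most $d_0$ has a decomposition.*

The proof uses supermodularity, in the spirit of the description of nonnegative rank two by Allman, Rhodes, Sturmfels and Zwiernik [ARSZ].

A *square* is a $2$-face $Q$. For a function $h$, put $\Delta(Q)=h(00)+h(11)-h(10)-h(01)$, and call $Q$ *strict* if $\Delta(Q)\ne0$. When $h=\max(\lambda,\mu)$, we have two elementary facts.

* **(F1)** A square with directions $i,j$ is strict if and only if $\ell_i\ell_j\neq0$ and $\ell$ takes both signs on it. In that case $\Delta(Q)$ has the sign of $\ell_i\ell_j$.
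* **(F2)** Let $Q$ be strict with directions $1,2$, and let $\ell_m\ne0$ for some $m>2$. Then the $3$-face spanned by $Q$ and direction $m$ contains a strict square with directions $1,m$ or $2,m$.

The first is a direct check. The second is clear if $\ell$ takes both signs on an edge of $Q$. Otherwise $\ell$ vanishes at a corner of $Q$ whose two neighbors in $Q$ have opposite signs. Its neighbor in direction $m$ then has sign opposite to one of them.

*Proof of Proposition 4.1.* In this proof, *small* means of size bounded by an absolute constant. Any $r$ vertices lie in a subcube of dimension less than $2^r$: group the coordinates according to which of these vertices differ from the first.

The restriction of (1) to an $r$-subcube again has the form (1), so a witness on a subcube is a witness for $q$. Each $I^1_r$ has a finite tropical basis. By Theorem 2.1 and Lemma 2.3, we can thus choose $d_0$ so that $q$ has a reduced decomposition on every small subcube.

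Define $u$ on all of $A$ by (3), and put $h=q+u$ and $S=\operatorname{supp}u$. Given a small set $X$, choose a small subcube that contains, for each $v\in X$, a $3$-subcube of maximal depth at $v$. By Lemma 2.4, its reduced decomposition agrees with $u$ on $X$. So $u$ satisfies the condition on rectangles, and:

> $(*)$ On every small set $X$, the function $h$ is the maximum of two affine functions that agree on $X\cap S$.

It remains to find one pair of affine functions that works on all of $A$. If no square is strict, then $h$ is affine and we are done. Otherwise fix a strict square $Q_0$. By symmetry it has directions $1,2$, and $\Delta(Q_0)>0$. Put $Q_1=Q_2=Q_0$.

Suppose $m>2$ is a direction of some strict square. Then $(*)$, (F1) and (F2) provide a strict square $Q_m$ with directions $1,m$ or $2,m$. We flip coordinate $m$, if necessary, so that $\Delta(Q_m)>0$.

Now let $Q$ be any strict square, with directions $i,j$. Apply $(*)$ to $Q\cup Q_0\cup Q_i\cup Q_j$. By (F1), the slopes $\ell_1,\ell_2,\ell_i,\ell_j$ of the local representation have a common sign, so $\Delta(Q)>0$. Thus $h$ is supermodular.

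Let $\mu$ be the affine function that agrees with $h$ at $\mathbf 0$ and its neighbors, and define $\lambda$ in the same way at $\mathbf 1$. By telescoping, $h(v)-\mu(v)$ is a sum of terms $\Delta(Q)$ with $Q\subset[\mathbf 0,v]$. Likewise, $h(v)-\lambda(v)$ is a sum of such terms with $Q\subset[v,\mathbf 1]$. It suffices to show that at most one of these two intervals contains a strict square, and that neither does when $v\in S$.

Choose a strict square in each interval that has one. Let $X$ be a small subcube containing these squares, $Q_0$, $\mathbf 0$, $\mathbf 1$ and $v$. It is a sublattice of $A$, so $h|_X$ is supermodular.

Let $\ell'$ be the difference of the two affine functions on $X$ given by $(*)$, ordered so that $\ell'_1,\ell'_2>0$. By (F1) and (F2), applied in $X$, all slopes of $\ell'$ are nonnegative. A strict square below $v$ therefore forces $\ell'(v)>0$, and one above $v$ forces $\ell'(v)<0$. If $v\in S$, then $\ell'(v)=0$. This proves the claim. ∎

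## 5. Witnesses and their Degrees

We now treat decompositions that are not admissible.

**Proposition 5.1.** *Let $q$ have a reduced decomposition. If (A2) fails, then $q$ has a witness of degree $n^{O(1)}$. If (A1) fails, then $q$ has a witness of degree $n^{O(1)}2^n$.*

In both cases $S\ne\emptyset$. After a symmetry of the cube and the addition of an affine function, we may assume
$$0\in S,\qquad\lambda(0)=\mu(0)=0,\qquad\max(\lambda_i,\mu_i)=0\ \text{ for all }i .$$
Thus $q\le0$ and $q(0)<0$. Every direction with $\ell_i\neq0$ is transversal. We number the directions so that $1,2,3$ are transversal, and so that $\ell_3=0$ if $\ell$ has exactly two non-zero slopes.

Let $J$ be the set of coordinates that are not identically zero on $S$. Then $\hat S$ lies in the saturated lattice
$$\Lambda'=\{w\in\Lambda:\ \ell(w)=0,\ \ w_i=0\text{ for }i\in\{1,\dots,n\}\setminus J\}.$$

We need a way to keep track of degrees. Regard $\alpha_i,\beta_i$ as indeterminates over $K$, define $p(v)$ by (1), and put
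$$P(v)=t^{q(v)}p(v),\qquad x^w=\alpha^w/\beta^w,\qquad\delta=\alpha_3-\beta_3 .$$
The involution $\alpha_0\leftrightarrow-\beta_0$, $\alpha_i\leftrightarrow\beta_i$ fixes every $P(v)$ and negates $\delta$. We denote it by a bar.

Let $R\subset K$ be the valuation ring and $\mathfrak m$ its maximal ideal. A *denominator* is a polynomial in the $P(v)$ over $R$, of degree at most two, that reduces to a monomial modulo $\mathfrak m$. Let $\mathcal O\subset K(\alpha,\beta)$ be the $R$-algebra generated by the $P(v)$, by $\delta$, and by the inverses of $O(n)$ denominators chosen below. In Case 3 below we adjoin one further generator $1/g$.

We write $f\equiv f'$ if $f-f'\in\mathfrak m\mathcal O$. A membership or a congruence has *cost* $d$ if it is exhibited by a polynomial of degree at most $d$ in the generators, with coefficients in $R$ or $\mathfrak m$ respectively. The cost of a unit includes that of its inverse. Costs add under multiplication and do not grow under addition. Note that all $p(v)$ lie in $\mathcal O$, and that $p(0)\equiv0$.

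**Lemma 5.2.** *Let $w$ and $\hat v$ lie in $\Lambda'$. At cost $n^{O(1)}(1+\|w\|_\infty)$ we have:*

1. *$x^w$ is a unit of $\mathcal O$;*
2. *$x^{\hat v}-1=\delta\,t^{u(v)}P(v)\,\eta(v)$ for a unit $\eta(v)$;*
3. *$x^w\equiv1+\delta y$ for some $y\in\mathcal O$.*

*Proof.* For a rectangle with corner $v$ and sides $d,d'\in\{0,\pm1\}^n$, the parameterization (1) gives
$$p(v+d)\,p(v+d')-p(v)\,p(v+d+d')=\alpha^{\hat v}\beta^{\hat v}(\alpha^d-\beta^d)(\alpha^{d'}-\beta^{d'}).\tag{4}$$
Call the rectangle *good* if it has a corner $v\in S$ whose two neighbors lie outside $S$. Then the first term on the left of (4) has strictly larger weight than the second. That weight is
$$\omega=(\lambda+\mu)\bigl(v+\tfrac12(d+d')\bigr)+\tfrac12\bigl(|\ell(d)|+|\ell(d')|\bigr),\tag{5}$$
and $t^\omega$ times the minor (4) is a non-zero denominator. We invert these denominators for the $O(n)$ good rectangles used in this proof.

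*The parameters.* Let $M_{ij}$ be the minor (4) for $v=0$, $d=e_i$, $d'=e_j$. If $i,j$ are transversal, then this square is good with $\omega=0$. Put
$$\tau_m=\alpha_m+\beta_m,\qquad\nu_m=\alpha_m\beta_m,\qquad\rho_m=(\alpha_m-\beta_m)/\delta\qquad(1\le m\le n).$$
Choose distinct $i,j\in\{1,2,3\}\setminus\{m\}$. Replacing each entry $p(v)$ of $M_{ij}$ by $p(v)+\xi\,p(v+e_m)$ multiplies this minor by $1+\tau_m\xi+\nu_m\xi^2$. Hence $\tau_m$ and $\nu_m$ lie in $\mathcal O$, with expressions free of $\delta$.

Next, $\rho_m=M_{mj}/M_{3j}$ for $j\in\{1,2\}\setminus\{m\}$. So $\rho_m\in\mathcal O$, and it is a unit when $m$ is transversal. It follows that $\alpha_m,\beta_m=(\tau_m\pm\rho_m\delta)/2$ lie in $\mathcal O$. For $v_3=0$ we have
$$\delta\alpha^{\hat v}=p(v+e_3)-\beta_3p(v),\qquad\delta\beta^{\hat v}=p(v+e_3)-\alpha_3p(v).\tag{6}$$
Thus $\delta\alpha_0$ and $\delta\beta_0$ lie in $\mathcal O$. Their product is $M_{13}M_{23}/M_{12}$, so both are units.

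*For $m\in J$, the element $\nu_m$ is $t^{|\ell_m|}$ times a unit.* We have $\lambda_m+\mu_m=-|\ell_m|$. By (4) and (5), it suffices to find a rectangle $Q$ such that $Q$ and $Q+e_m$ are both good.

Choose $s,s'\in S$ with $s_m=0$ and $s'_m=1$ at minimal Hamming distance. The face they span contains no other vertex of $S$. Let $Q$ have corner $s$ and the following sides.

* If the distance is at least three, split $s'-s-e_m$ into two non-zero vectors with disjoint supports.
* If the distance is two, both directions of the face are transversal. Use the one different from $m$ and a third transversal direction.
* If the distance is one, then $m$ is not transversal. Use directions $1$ and $2$.

In each case $Q$ is good at $s$, and $Q+e_m$ is good at $s'$. All costs so far are $O(1)$.

We now aim for the statement
$$t^{\lambda_m}\alpha_m\ \text{ and }\ t^{\mu_m}\beta_m\ \text{ are units for }m\in J.\tag{7}$$
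It implies the first claim of the lemma. It also makes $t^{\mu(v)}\delta\beta^{\hat v}$ a unit, which gives the second claim, because $x^{\hat v}-1=p(v)/\beta^{\hat v}$. When $\ell_m=0$, statement (7) holds because $\nu_m$ is a unit.

*Case 1: $\ell_m=0$ for all $m\in J$.* Then (7) is proved. The lattice $\Lambda'$ is generated by $\hat0$ and the $\hat e_m$ with $m\in J$, so the third claim follows from the first two.

In the remaining cases some $\ell_m$ with $m\in J$ is non-zero. Since $\ell$ vanishes on $S$, both signs then occur among these slopes.

*Case 2: $\ell$ has exactly two non-zero slopes.* We may assume $\ell=c(v_1-v_2)$ with $c>0$ and $1,2\in J$. At $v=e_1+e_2$, both $p(v)$ and $p(v+e_3)$ lie in $t^c\mathcal O$. By (6), so do $\alpha_1\alpha_2$ and $\beta_1\beta_2$. Their product $\nu_1\nu_2$ is $t^{2c}$ times a unit, so each is $t^c$ times a unit.

Since $w_1=w_2$ on $\Lambda'$, this replaces (7) for $m=1,2$. We conclude as in Case 1, using the vertex $e_1+e_2$ in place of $e_1$ and $e_2$.

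*Case 3: $\ell$ has at least three non-zero slopes.* For $\ell_i\ne0$ put $\theta_i=\tau_i/\rho_i$. For two such directions,
$$p(e_i+e_j)=p(0)\,\alpha_i\alpha_j+\tfrac12\,\delta\beta_0\,\rho_i\rho_j\,(\theta_i+\theta_j).$$
If $\ell_i\ell_j<0$, then $q(e_i+e_j)<0$, so $\theta_i\equiv-\theta_j$. Thus $\theta_i\equiv\operatorname{sign}(\ell_i)\,\theta$, where $\theta$ is any one of the $\theta_j$ with $\ell_j>0$.

Some pair satisfies $\ell_i\ell_j>0$, and then $q(e_i+e_j)=0$. We invert the denominator $P(e_i+e_j)$ and find that $\theta$ is congruent to a unit. For $m\in J$ with $\ell_m\neq0$ we have $\theta_m^2-\delta^2=4\nu_m/\rho_m^2\equiv0$. Hence $\delta^2\equiv\theta^2$.

Let $g$ be the product, over $m\in J$, of the $\alpha_m$ with $\ell_m>0$ and the $\beta_m$ with $\ell_m<0$. Each of its $r\geq 1$ factors is congruent to $\pm\rho_m(\theta+\delta)/2$. So $g\equiv\gamma(\theta+\delta)^r$ for a unit $\gamma=\bar\gamma$. Since $(\theta+\delta)(\theta-\delta)\equiv0$, we obtain
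$$g+\bar g\ \equiv\ \gamma\,(2\theta)^r\ \equiv\ \text{a unit},\tag{8}$$
at cost $O(n)$.

Only now do we adjoin $1/g$. The factors of $g$ become units at cost $O(n)$, and (7) follows from $\alpha_m\beta_m=\nu_m$. The third claim holds because $\delta$ is invertible modulo $\mathfrak m\mathcal O$. ∎

**Lemma 5.3.** *If a monomial $\Pi$ of degree at most $d$ in the $P(v)$ satisfies $\Pi\equiv0$ at cost $d$, then $q$ has a witness of degree $n^{O(1)}d$.*

*Proof.* In Case 3 we first remove $1/g$. The congruence $g^d\Pi\equiv0$ holds without this generator, and hence so does $\bar g^d\Pi\equiv0$. Therefore $(g+\bar g)^{2d}\Pi\equiv0$, and (8) gives $\Pi\equiv0$ without $1/g$.

Averaging with the conjugate expression removes the odd powers of $\delta$. We substitute $\delta^2=\tau_3^2-4\nu_3$ and clear the $O(n)$ denominators. The result is a polynomial over $R$ in the $P(v)$, of degree $n^{O(1)}d$, that vanishes on (1) and reduces to a monomial modulo $\mathfrak m$.

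Let $\omega$ be the $q$-weight of that monomial. Rewrite the polynomial in the unknowns $p(v)$ and take the coefficient of $t^\omega$. This is an element of $I^1_n$ that contains the monomial, and all its other terms have smaller weight. ∎

The integer relations among vertices of the cube can have coefficients of size $n^{\Omega(n)}$. We keep them from affecting the degree by reordering, as Eisenbrand and Weismantel [EW] do in integer programming. The *Steinitz lemma* [GS] states that vectors of norm at most one in an $r$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $r$.

*Proof of Proposition 5.1.* Let $L_0$ be the lattice generated by $\hat S$, and let $L\subset\Lambda'$ be its saturation.

Suppose that $w=\sum_{j=1}^r\varepsilon_j\hat v_j$ with $\varepsilon_j=\pm1$ and $\hat v_j\in L$. The Steinitz lemma, applied to the vectors $\varepsilon_j\hat v_j-w/r$, orders the summands so that all partial sums have maximum norm at most $\|w\|_\infty+2(n+1)$. Telescoping and Lemma 5.2(2) give
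$$\frac{x^w-1}{\delta}=\sum_{j=1}^r\varepsilon_j\,x^{w_j}\,t^{u(v_j)}P(v_j)\,\eta(v_j),\tag{9}$$
where each $w_j$ is a partial sum. The cost of the right side is $n^{O(1)}(1+\|w\|_\infty)$, regardless of $r$. In particular, at that cost,
$$x^w\equiv1\qquad\text{for all }w\in L_0.\tag{10}$$

Suppose that (A2) fails, so $u$ has a unique minimum at a vertex $a$ of some circuit in $S$. Apply (9) with $w=0$ to the integer relation $\sum c_v\hat v=0$ on this circuit, and divide by $t^{u(a)}$. By (10) we get $c_aP(a)\eta(a)\equiv0$. Hence $P(a)\equiv0$ at cost $n^{O(1)}$, and Lemma 5.3 applies.

Suppose that (A1) fails, and let $B=\{v\notin S:\hat v\in L\}$. Every character of the finite group $L/L_0$ is trivial at some $\hat b$ with $b\in B$. Otherwise we could extend it to $\Lambda$, generically on a complement of $L$, and obtain (A1).

Thus $B\neq\emptyset$, and $\prod_{b\in B}(x^{\hat b}-1)$ is zero in the group algebra $\mathbb C[L/L_0]$. In the expansion of this product, the coefficients in each coset of $L_0$ sum to zero, and all exponents have norm at most $2^n$. By (10) and Lemma 5.2(2),
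$$\delta^{|B|}\prod_{b\in B}P(b)\equiv0\qquad\text{at cost }n^{O(1)}2^n.\tag{11}$$

It remains to remove $\delta$. Fix $a\in B$ and an integer $c\ge1$ with $c\hat a\in L_0$. Apply (9) to the resulting relation between $c\hat a$ and $\hat S$. This shows that $P(a)$ times a sum of $c$ monomials $x^{w_j}$ is congruent to zero. By Lemma 5.2(3), we get $P(a)\equiv\delta y$ for some $y\in\mathcal O$, at cost $n^{O(1)}$.

Together with (11), this gives $P(a)^{|B|}\prod_{b\in B}P(b)\equiv0$ at cost $n^{O(1)}2^n$. Lemma 5.3 completes the proof. ∎

*Proof of Theorem 1.2.* The lower bound is the case $k=1$ of Theorem 1.3. For the upper bound, let $q\notin TV^1_n$. By Proposition 4.1 and Lemma 2.3, either $q$ has a witness of degree at most $d_0$, or it has a reduced decomposition. In the second case $u$ is not admissible, by Theorem 2.1, and Proposition 5.1 applies.

Polynomials of bounded degree have only finitely many supports, so finitely many of these witnesses suffice. Together with the cubic generators they form a tropical basis. ∎

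We finish by comparing the prevarieties that arise in lower degrees. Dimensions are taken in $\mathbb{TP}^{2^n-1}$.

**Corollary 5.4.** *For a suitable constant $C$, the polynomials of degree at most $n^C$ in $I^1_n$ cut out a tropical prevariety of dimension $2n+1=\dim TV^1_n$. The $3\times3$-minors cut out one of dimension $\Omega\bigl((2/\sqrt3)^n\bigr)$.*

*Proof.* By Propositions 4.1 and 5.1, each point of the first prevariety has a decomposition satisfying (A2). So Lemma 2.2 applies.

For the second claim we insert free entries into a sparse pattern, as Kim and Roush [KR] did for matrices. Erdős and Füredi [EF] found $\Omega((2/\sqrt3)^n)$ vertices of the cube that determine no right angle. Let $q\le0$ be any vector supported on them. In a $3\times3$-submatrix of a flattening, no negative entry has both another negative entry in its row and another in its column.

If a row or column is entirely negative, then the other two are equal. Otherwise at least two permutations avoid all negative entries. In both cases the submatrix is tropically singular. ∎

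Thus the dimension is already correct in polynomial degree, and exponential degree is needed only for the arithmetic condition (A1). Our upper bound is specific to one hidden node. We do not know whether $D(n,k)=2^{n+o(n)}$ also holds for fixed $k\ge2$.
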